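# HALF OF GRÖNWALL: THE EXACT STABILITY EXPONENT OF DP–SGD WITH SHARED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability analyses of Differentially Private Stochastic Gradient Descent (DP–SGD) often compare two runs on neighboring datasets that share their initialization, mini-batches and noise. The noise cancels from the difference, and for $L$-smooth losses Grönwall's inequality bounds the gap at training time $t$ by a multiple of $e^{Lt}/n$. We ask how much of this exponent the shared noise removes. At a fixed noise level, with small steps and inactive clipping, the answer is exactly one half. For every confining nonconvex loss, coupled runs separate at rate at most $L/2$. Conversely, there are high-dimensional losses whose typical runs separate at a rate arbitrarily close to $L/2$. The worst-case separation time is therefore $2\log n/L$, twice its value without noise. Finally, active clipping can restore the full exponent $L$ in expectation.

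## 1 INTRODUCTION

A standard way to measure the influence of one record is to train twice with the same randomness, changing only that record. This *coupled execution* underlies uniform stability bounds (Hardt et al., 2016). It also describes what is available to an attacker or auditor who knows the training seed.

The manuscript *Beyond Worst-Case: Dimension-Aware Privacy for Black-Box Generative Models* (henceforth BWC) builds its privacy envelopes on this coupling. Its Proposition 1 asserts that the two trained loss functions are $O(1/n)$ apart in the norm of the loss path kernel. The stated growth factor is $\exp(cL^2\sum_k\eta_k^2)$, in place of Grönwall's $\exp(L\sum_k\eta_k)$. The recursion behind this (BWC, Lemma 4) omits the inner product between the parameter gap and the gradient gap, which has no sign for nonconvex losses.

The claim nevertheless raises a natural question. Grönwall's rate is attained by a run that rests at a saddle, and a noisy run cannot rest anywhere. Although the noise cancels from the equation for the gap, it decides which Hessians the gap encounters. *How much of the Grönwall exponent does shared noise remove, in the worst case over losses?* Our contributions are as follows.

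- **At least half.** Every confining $L$-smooth loss has stability exponent at most $L/2$. This gives a function-level bound and an $f$-DP envelope against attackers who know the seed (Theorem 1, Corollary 1).
- **At most half.** At every noise level, some losses have exponent arbitrarily close to $L/2$ along typical runs. We also determine the worst-case exponent of every positive moment (Theorem 2, Corollary 2).
- **A sharp horizon.** For discrete, Poisson-subsampled DP–SGD with small steps, the worst-case separation time is $2\log n/L$ to leading order (Theorem 3).
- **The role of clipping.** When clipping is active, the mean exponent can again approach $L$ (Theorem 4).

## 2 RELATED WORK

### 2.1 Stability and Black-Box Privacy

Hardt et al. (2016) control coupled nonconvex SGD with Grönwall's inequality. Mou et al. (2018) avoid exponential factors for Langevin dynamics by comparing the *laws* of the runs, which gives no control of runs with a common seed. Pierquin et al. (2026) prove black-box amplification for linear generators whose privacy noise is secret. A recent empirical study finds that shadow models sharing the target's DP noise inflate privacy audits (arXiv:2612.41523).

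### 2.2 Lyapunov Exponents of Gradient Diffusions

Flandoli et al. (2017) and Gess & Tsatsoulis (2022) prove that the top Lyapunov exponent is negative under further hypotheses, such as small noise with suitable minima. Assaraf et al. (2018) bound moments of the tangent flow under conditions on the least eigenvalue of the Hessian. For potentials that are themselves white in time, positive exponents in high dimension are classical (Le Jan, 1985; Baxendale & Harris, 1986). For a fixed potential under smoothness and confinement alone, we know of no earlier uniform improvement on $L$, and of no determination of the worst case.

### 2.3 Analytical Tools

Our upper bound uses the classical positivity of the Witten Laplacian on one-forms (Witten, 1982; Helffer & Sjöstrand, 1994). Elworthy & Rosenberg (1996) relate differential forms and topology to the moment stability of flows. In our lower bound, a rare event of one coordinate becomes typical among many, as for mean-field directed polymers (Derrida & Spohn, 1988). The difficulty is to realize this with the Hessian of the same potential that drives the run. Song et al. (2021) observed that clipped gradients need not form a gradient field. Our clipping example is a version of the solenoid of Smale (1967).

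## 3 PRELIMINARIES

### 3.1 Differentially Private Stochastic Gradient Descent

With step size $\eta$, Poisson rate $q=b/n$, threshold $C$ and noise multiplier $\sigma$, DP–SGD (Abadi et al., 2016) iterates in $\mathbb R^p$
$$w_{k+1}=w_k-\frac{\eta}{b}\sum_{\xi\in\mathcal B_k}\mathrm{clip}_C\big(\nabla\ell(w_k;\xi)\big)+\sqrt{2\eta\tau}\,\zeta_k,\qquad \tau:=\frac{\eta\sigma^2C^2}{2b^2},\tag{1}$$
where $\zeta_k\sim\mathcal N(0,I)$. We call $\tau$ the *temperature* and $t=k\eta$ the *training time*. Neighbors $D,D'$ differ by replacing one record. Their coupled runs $w_k,w'_k$ share $w_0$, the batch indices and the $\zeta_k$.

### 3.2 The Tangent Flow

Let $V=V_D$ be the empirical loss and $H=\nabla^2V$. Without clipping, the small-step limit of (1) and its Jacobian in the starting point satisfy
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad \dot J_t=-H(X_t)J_t,\quad J_0=I.\tag{2}$$
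The stationary law is $\rho\propto e^{-V/\tau}$. The *Lyapunov exponent* and the *moment exponents* are
$$\lambda(V)=\lim_{t\to\infty}\frac1t\,\mathbb E_\rho\log\|J_t\|,\qquad \lambda_r(V)=\limsup_{t\to\infty}\frac1{rt}\log\mathbb E_\rho\|J_t\|^r\quad(r>0).$$
By the subadditive ergodic theorem, $\lambda(V)$ is also the almost sure growth rate. Passing from $V_1$ at temperature $1$ to $\tau V_1(w\sqrt{L/\tau})$ at temperature $\tau$ multiplies Hessians and exponents by $L$.

### 3.3 Loss Path Kernels and $f$-DP

The loss path kernel (Chen et al., 2023) of a run is $K(\xi,\xi')=\int_0^t\langle\nabla\ell(w(s);\xi),\nabla\ell(w(s);\xi')\rangle\,ds$. BWC measure the final loss difference $\Delta\ell$ in the reproducing kernel Hilbert space of $K^\oplus=K^D+K^{D'}$.

The tradeoff function $T(\alpha)$ of two laws is the least type-II error at type-I error $\alpha$ (Dong et al., 2022). It is at least $1-\alpha-d_{\rm TV}$.

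## 4 THE STABILITY EXPONENT OF THE COUPLED EXECUTION

### 4.1 Problem Definition and Assumptions

**Assumption 1** (Smoothness). *The losses satisfy $\|\nabla^2\ell\|\le L$. Their derivatives of each higher order are bounded uniformly in $w$ and $\xi$.*

**Assumption 2** (Inactive clipping). *The losses satisfy $|\nabla\ell|\le C$.*

**Assumption 3** (Confinement). *The empirical loss satisfies $\liminf_{|w|\to\infty}\langle\nabla V(w),w/|w|\rangle>0$.*

Call $V$ *admissible* if these hold for some $C$. We fix $L$ and $\tau>0$, and seek the supremum of each exponent over admissible $V$ in all dimensions. Complete proofs are in Appendix A.

### 4.2 Shared Noise Removes Half of the Exponent

**Theorem 1** (Square root of the Grönwall factor). *Every admissible $V$ satisfies*
$$\mathbb E_\rho\|J_t\|_{\rm HS}^2\le p\,e^{Lt},\qquad\text{and hence}\qquad\lambda(V)\le\lambda_2(V)\le L/2.\tag{3}$$
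*Let $X,X'$ solve (2) for admissible $V_D,V_{D'}$, with the same Brownian motion and the same starting point. Suppose the initial law has density at most $Q$ with respect to each stationary law. Then every $\Lambda$-Lipschitz $f\in C^1(\mathbb R^p)$ satisfies*
$$\big\|f(X_t)-f(X'_t)\big\|_{L^2}\le\frac{4C\Lambda\sqrt Q}{nL}\,\big(e^{Lt/2}-1\big).\tag{4}$$

*Proof Sketch.* The second moment of $J_t$ contains two copies of the Hessian. The Dirichlet form of the diffusion absorbs one of them, so only the other has to be bounded by $L$. $\square$

**Corollary 1** (Envelope with a known seed). *In the setting of (4), release $m$ scores $s(f_{X_t}(Z_j))+\varsigma N_j$ of a generator $f_w$, with independent latents $Z_j$ and standard Gaussians $N_j$. Suppose $w\mapsto s(f_w(z))$ is $C^1$ and $\Lambda$-Lipschitz for each $z$. Against an attacker who also knows the initialization and all training noise,*
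$$T(\alpha)\ge1-\alpha-\frac{2C\Lambda\sqrt{Qm}}{nL\varsigma}\,\big(e^{Lt/2}-1\big).$$

### 4.3 The Other Half Remains

A second moment can be dominated by rare runs, so (3) could be far from typical behavior. This happens when $p=1$, where $\lambda=-\int V''\,d\rho=-\tau^{-1}\int V'^2\,d\rho<0$. In high dimension, typical runs approach the bound. Define
$$a_t(x):=\min_{|u|=1}\mathbb E_x\log|J_tu|.$$
The Markov property gives $\lambda(V)\ge t^{-1}\int a_t\,d\rho$ for every $t>0$.

**Theorem 2** (Sharpness along typical runs). *For all $L,\tau,\delta>0$ there are a dimension $p$, an admissible $V$ and a time $t_0$ with $\int a_{t_0}\,d\rho\ge(L/2-\delta)t_0$. Consequently,*
$$\sup_V\lambda(V)=L/2.$$

*Proof Sketch.* Take $L=1$ and give each coordinate a landscape of concave hills. A coordinate stays on a hill for time $t$ with probability about $e^{-t}$, and its tangent component then gains a factor $e^t$. A vector spread over many coordinates therefore gains $e^{-t}e^{2t}$ in squared norm, with high probability. The gain concentrates the vector, and a weak Hadamard interaction spreads it out again. The interaction vanishes on the hills, so it cannot cancel the growth there. $\square$

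**Corollary 2** (All moments). *For every $r>0$, $\ \sup_V\lambda_r(V)=L\max\{1/2,\,1-1/r\}$.*

### 4.4 The Separation Time of DP–SGD

Fix $q$, $\tau$ and $w_0$. Let $D_n$ be datasets of size $n\to\infty$ with a common admissible empirical loss $V$, and let $D'_n$ be neighbors. Assumptions 1–2 are taken to hold uniformly in $n$. For the iteration (1), set
$$t_n(r):=\eta\,\min\{k:\ |w_k-w'_k|\ge r\}.$$

**Theorem 3** (Sharp horizon). *Let $\delta>0$.*

*(i) For every such sequence, all sufficiently small $\eta$ and all $r>0$,*
$$\mathbb P\big(t_n(r)\ge(2-\delta)L^{-1}\log n\big)\to1.$$

*(ii) There is such a sequence for which, for all sufficiently small $\eta$ and some $r>0$,*
$$\mathbb P\big(t_n(r)\le(2+\delta)L^{-1}\log n\big)\to1.$$

No warm start is required. Without noise, a run started at a local maximum of curvature $-L$ can separate at time $(1+O(\eta L))L^{-1}\log n$. Shared noise thus doubles the guaranteed horizon.

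**Remark.** The separation is also visible at the function level. Allow probe records $\xi_i$ with losses $C\langle w,e_i\rangle$. At time $t_n(r)$ in (ii), the reproducing property gives
$$\|\Delta\ell\|_{\mathcal H(K^\oplus)}\ge\max_i\frac{|\Delta\ell(\xi_i)|}{\sqrt{K^\oplus(\xi_i,\xi_i)}}\ge\frac{c}{\sqrt{\log n}}.$$
Proposition 1 of BWC would bound the expected norm by $n^{-1+O(\eta)}$ at each of the first $O(\log n)$ steps. It therefore cannot hold as stated.

### 4.5 Active Clipping Restores the Full Exponent

Clipping preserves the Lipschitz constant of each gradient, so Grönwall's bound survives it. The improvement in Theorem 1 does not.

**Theorem 4** (Clipping). *For all $L,\tau,\delta>0$ there are a dataset of $L$-smooth losses on $\mathbb R^6$ and a threshold $C$ with the following property. The diffusion at temperature $\tau$ with drift $-\frac1n\sum_\xi\mathrm{clip}_C(\nabla\ell(\cdot\,;\xi))$ has a stationary law $\rho$, and for some $c>0$ its Jacobian satisfies*
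$$\mathbb E_\rho\|J_t\|\ge c\,e^{(L-\delta)t}\qquad\text{for all }t\ge0.$$

*Proof Sketch.* A small fraction of clipped records makes two coordinates rotate. These act as a clock, under which the other four repeatedly stretch a loop and wind it up. Winding numbers bound the length of the loop from below. $\square$

## 5 CONCLUSION

Shared noise replaces the Grönwall factor of nonconvex training by its square root, and no smaller exponent holds in general. The gain relies on the gradient structure of the drift, which clipping can destroy. Appendix B states the limits of these results.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Theorem 1 and Corollary 1

Inner products of functions are taken in $L^2(\rho)$. The adjoint of $\partial_i$ is $\partial_i^*=-\partial_i+\partial_iV/\tau$, and $[\partial_i,\partial_j^*]=H_{ij}/\tau$. For a smooth compactly supported vector field $\omega$,
$$0\le\Big\|\sum_i\partial_i^*\omega_i\Big\|^2=\sum_{i,j}\langle\partial_j\omega_i,\partial_i\omega_j\rangle+\frac1\tau\langle\omega,H\omega\rangle\le\|\nabla\omega\|^2+\frac1\tau\langle\omega,H\omega\rangle.\tag{5}$$
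By density, the right side is nonnegative on all of $H^1(\rho)$.

On matrix fields with the Hilbert–Schmidt inner product, define $\mathcal T_tM(x)=\mathbb E_x[J_t^\top M(X_t)J_t]$. By the Feynman–Kac formula, this semigroup has generator
$$\mathcal GM=(\tau\Delta-\nabla V\cdot\nabla)M-HM-MH,$$
a bounded symmetric perturbation of the diffusion generator. Applying (5) to each column of $M$ gives
$$\langle M,\mathcal GM\rangle=-\big(\tau\|\nabla M\|^2+\langle M,HM\rangle\big)-\langle M,MH\rangle\le L\|M\|^2.$$
Thus $\|\mathcal T_t\|\le e^{Lt}$, and $\mathbb E_\rho\|J_t\|^2_{\rm HS}=\langle I,\mathcal T_tI\rangle\le pe^{Lt}$. Jensen's inequality completes (3). For bounded vector fields $g,h$ we also obtain
$$\mathbb E_\rho\big(h(X_t)^\top J_t\,g(X_0)\big)^2=\langle gg^\top,\mathcal T_t(hh^\top)\rangle\le\|g\|_\infty^2\|h\|_\infty^2\,e^{Lt}.\tag{6}$$

For (4), let $X^\theta$ be the coupled run for $V_\theta=(1-\theta)V_D+\theta V_{D'}$. By Hölder's inequality, the stationary densities satisfy $\rho_\theta\ge\rho_0^{1-\theta}\rho_1^\theta$. Hence the initial law is at most $Q\rho_\theta$.

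Write $\nabla V_{D'}-\nabla V_D=g/n$, where $|g|\le2C$. If $J^\theta_{s,t}$ is the Jacobian from time $s$ to time $t$, then
$$\partial_\theta f(X^\theta_t)=-\frac1n\int_0^t\nabla f(X^\theta_t)^\top J^\theta_{s,t}\,g(X_s^\theta)\,ds.$$
By (6) and stationarity, the integrand has $L^2$ norm at most $2C\Lambda\sqrt Q\,e^{L(t-s)/2}$. Integrating in $s$ and $\theta$ proves (4).

For the corollary, reveal the latents as well. Given the seed and the latents, the two releases are Gaussian with equal covariance. The relative entropy of the joint laws is therefore at most $m\Delta^2/(2\varsigma^2)$, where $\Delta$ is the right side of (4). Pinsker's inequality gives $d_{\rm TV}\le\sqrt m\,\Delta/(2\varsigma)$. $\square$

### A.2 Proof of Theorem 2 and Corollary 2

By scaling, take $\tau=1$ and aim for smoothness $1+o(1)$. Fix $R\ge2$, and let $p\to\infty$ through powers of two. Constants $c>0$ and $O(\cdot)$ may depend on $R$ but not on $p$.

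**The potential.** Fix smooth functions $U,\phi:\mathbb R\to\mathbb R$ such that:

- $U$ is $8R$-periodic, $|U''|\le1$, and $U(y)=-y^2/2$ on $[-R,R]$;
- $\phi'\ge0$, $\phi'=0$ on $[-R,R]$, and $\phi(y+8R)=\phi(y)+1$.

The components of $[-R,R]+8R\mathbb Z$ are the *hills*. Put $\mathcal I=[-1,1]+8R\mathbb Z$.

Let $A$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm p^{-1/2}$. Set
$$\gamma=\frac1{\log p},\qquad\epsilon=\gamma^4,\qquad M=\epsilon(2I+A),\qquad F_0(y)=\max_{\|h\|_\infty\le2\gamma}\Big\{h^\top y-\tfrac12h^\top M^{-1}h\Big\}.$$
The gradient of $F_0$ is the maximizer. It is $3\epsilon$-Lipschitz, has entries bounded by $2\gamma$, and equals $My$ whenever it lies in the interior of the box. Let $F$ be the convolution of $F_0$ with a smooth probability density supported in the unit ball. Define
$$V(x)=\sum_iU(x_i)+F(\phi(x)),\qquad h(x)=\nabla F(\phi(x)),$$
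where $\phi$ acts coordinatewise. With $\Phi=\mathrm{diag}(\phi'(x_i))$,
$$H(x)=\mathrm{diag}\big(U''(x_i)+\phi''(x_i)h_i(x)\big)+\Phi\,\nabla^2F(\phi(x))\,\Phi.\tag{7}$$
Thus $\|H\|\le1+O(\gamma)\le2$, and every derivative of $V$ of positive order is bounded. Since $F(y)-2\gamma\|y\|_1$ is bounded below, $e^{-V}$ is integrable. We arrange Assumption 3 at the end.

**Lemma 1** (The interaction is usually quadratic). *There is a set $G$ with $\rho(G^c)=o(1/p)$ such that, for $x\in G$, the following has $\mathbb P_x$-probability at least $1-\gamma$: the set of $s\in[0,1]$ with $\nabla^2F(\phi(X_s))\ne M$ has measure at most $\gamma$.*

*Proof.* Put $y=\phi(x)$. Translating $x_i$ by $k$ periods shows that $\mathbb E_\rho\,e^{F(y)-F(y+ke_i)}=1$ for every integer $k$. Since $F$ is $3\epsilon$-smooth, $\mathbb E_\rho\,e^{-kh_i}\le e^{3\epsilon k^2/2}$. Taking $k=\pm\lceil\gamma/(3\epsilon)\rceil$ gives
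$$\rho(\|h\|_\infty>\gamma)=O\big(p\,e^{-(\log p)^2/6}\big).$$
If $\|h(x)\|_\infty\le\gamma$, then $\|\nabla F_0\|_\infty\le\gamma+9\epsilon<2\gamma$ within distance $2$ of $y$. Hence $\nabla^2F(y)=M$.

Let $G$ be the set of starting points from which the expected time spent in $\{\|h\|_\infty>\gamma\}$ during $[0,1]$ is at most $\gamma^2$. Both claims follow from stationarity and Markov's inequality. $\square$

**Lemma 2** (Every direction is spread onto the hills). *For large $p$, every $x\in G$ and every unit vector $v$, with $\mathbb P_x$-probability at least $c$,*
$$\sum_{i:\,X_i(1)\in\mathcal I}\min\big\{(J_1v)_i^2,\ p^{-1/2}\big\}\ge c\,\epsilon^2.\tag{8}$$

*Proof. Step 1 (Expansion).* Let $d\bar X_i=-U'(\bar X_i)dt+\sqrt2\,dB_i$ with $\bar X_i(0)=x_i$. These processes are independent, and $|X_i-\bar X_i|=O(\gamma)$ on $[0,1]$. Put $D_i(s,t)=\exp\big(-\int_s^tU''(\bar X_i)\big)$.

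Let $S=\{j:|v_j|>p^{-1/4}\}$, so that $|S|\le\sqrt p$ and $\|v_S\|_1\le p^{1/4}$. Put $\mu=|v_{S^c}|+\epsilon$. Let $\chi$ be the periodic extension of $(1-|y|)_+$, so that $0\le\chi\le\mathbf 1_{\mathcal I}$. For $i\notin S$ and $j\in S$, define
$$\Theta_{ij}=\chi(\bar X_i(1))\int_0^1D_i(s,1)\,\phi'(\bar X_i(s))\,\phi'(\bar X_j(s))\,D_j(0,s)\,ds,$$
$$Y_i=\chi(\bar X_i(1))D_i(0,1)\,v_i-\epsilon\sum_{j\in S}A_{ij}v_j\Theta_{ij}.$$
On the event of Lemma 1, we claim that in Euclidean norm
$$\big(\chi(X_i(1))\,(J_1v)_i\big)_{i\notin S}=Y+O(\gamma\mu).\tag{9}$$
By (7), $J_s=\mathrm{diag}(D_i(0,s))+O(\gamma)$ in operator norm. This handles the contribution of $v_{S^c}$.

For $v_S$, apply Duhamel's formula around the first, diagonal term of (7). The zeroth-order term is supported on $S$. The integral term contains the factor $\nabla^2F$, of norm at most $3\epsilon$. Replacing that factor by $M$, and every other factor by its version along $\bar X$, costs $O(\epsilon\gamma)$. The part $2\epsilon I$ of $M$ then contributes only on $S$. This proves (9).

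*Step 2 (Upper bounds).* The second term of $Y$ is an integral of vectors $\epsilon D'AD''v_S$, restricted to $S^c$, with bounded diagonal matrices $D',D''$. Hence, surely,
$$|Y|=O(\mu),\qquad\|Y\|_\infty=O\big(p^{-1/4}+\epsilon p^{-1/2}\|v_S\|_1\big)=O(p^{-1/4}).$$

*Step 3 (No cancellation).* We show that, uniformly in the starting points,
$$\mathbb E\,\chi(\bar X_i(1))^2\ge c,\qquad\mathbb E\,\mathrm{Var}(\Theta_{ij}\mid B_i)\ge c.\tag{10}$$
Both quantities are continuous and periodic in $(x_i,x_j)$, so it suffices to prove positivity at each point. Each path has full support among continuous paths from its starting point. This gives the first claim.

For the second, $\Theta_{ij}$ is a continuous functional of two independent paths. Choose path $i$ to end where $\chi=1$ and to spend $[1/3,2/3]$ at a point where $\phi'>0$. Then $\Theta_{ij}>0$ if path $j$ does the same. If path $j$ instead moves quickly to a hill and stays there, $\Theta_{ij}$ is arbitrarily small. So the conditional variance is positive on an open set of paths $i$, which proves (10).

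Given $B_i$, the variables $\Theta_{ij}$ with $j\in S$ are independent. Since $A_{ij}^2=1/p$ and $|S^c|\ge p/2$, we get $\mathbb E|Y|^2\ge c\epsilon^2|v_S|^2$. The triangle inequality also gives
$$(\mathbb E|Y|^2)^{1/2}\ge c|v_{S^c}|-O(\epsilon|v_S|).$$
As $|v_S|+|v_{S^c}|\ge1$, the two bounds together imply $\mathbb E|Y|^2\ge c\mu^2$. By Step 2, $\mathbb P(|Y|\ge c\mu)\ge c$.

Intersect this event with that of Lemma 1. Coordinatewise truncation at a large fixed multiple of $p^{-1/4}$ is $1$-Lipschitz and fixes $Y$. The truncation of the left side of (9) thus has norm at least $c\mu-O(\gamma\mu)\ge c\epsilon/2$. This gives (8). $\square$

**Lemma 3** (Survival). *Let $dy_t=y_t\,dt+\sqrt2\,dB_t$ with $|y_0|\le1$, and put $\beta=1+\pi^2/(4R^2)<2$. Then $y$ stays in $(-R,R)$ until time $t$ with probability at least $e^{-\beta t}/3$.*

*Proof.* Let $g(y)=\cos(\pi y/(2R))$ and $\psi=e^{-y^2/2}g$. On $[-R,R]$ we have $yg'\le0$, so
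$$\psi''+y\psi'=e^{-y^2/2}(g''-yg'-g)\ge-\beta\psi.$$
Hence $e^{\beta t}\psi(y_t)$, stopped at exit, is a submartingale. Now use $\psi\le1$, $\psi(\pm R)=0$ and $\psi(y_0)\ge1/3$. $\square$

**Conclusion of the proof of Theorem 2.** Put $t_0=\frac18\log p$ and $k_0=\lceil\sqrt{\log p}\,\rceil$. Fix $x$ and a unit vector $u$. At times $k=0,\dots,k_0-1$, apply Lemma 2 to $J_ku/|J_ku|$. The probability that (8) fails in every trial is at most
$$(1-c)^{k_0}+\sum_{k<k_0}\mathbb P_x(X_k\notin G).$$
This bound does not depend on $u$, and its $\rho$-mean is $o(1)$.

Condition on the past at the end of the first successful trial, and let $t\in[t_0-k_0,t_0]$ be the remaining time. Write $\omega_i\le p^{-1/2}$ for the summands in (8).

While coordinate $i$ remains on its hill, $\phi'$ and $\phi''$ vanish there. It then follows the equation of Lemma 3, driven by $B_i$ alone, and row $i$ of (7) equals $-e_i^\top$. So the survival events are independent, and the tangent component of each survivor is multiplied by exactly $e^t$.

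Let $\Omega$ be the sum of the $\omega_i$ over the survivors. Then
$$\mathbb E\Omega\ge c\epsilon^2e^{-\beta t}\ge c\epsilon^2p^{-1/4},\qquad\mathrm{Var}\,\Omega\le p^{-1/2}\,\mathbb E\Omega.$$
By Chebyshev's inequality, $\Omega\ge\mathbb E\Omega/2$ with probability $1-O(\epsilon^{-2}p^{-1/4})=1-o(1)$. In that case
$$|J_{t_0}u|^2\ge e^{-4k_0}\cdot c\epsilon^2e^{(2-\beta)t}=e^{(2-\beta-o(1))t_0}.$$
In every case, $\log|J_{t_0}u|\ge-2t_0$. Therefore
$$\frac1{t_0}\int a_{t_0}\,d\rho\ge1-\frac\beta2-o(1)=\frac12-\frac{\pi^2}{8R^2}-o(1).$$

Fix $R$ large and then $p$ large. To obtain Assumption 3, add $\Gamma(|x|-\varrho)$ to $V$. Here $\Gamma$ is smooth, vanishes on $(-\infty,0]$, satisfies $0\le\Gamma''\le\gamma$, and eventually has constant slope $1+\sup|\nabla V|$. For large $\varrho$ this adds at most $\gamma$ to the Hessian norm.

As $\varrho\to\infty$, the stationary law converges in total variation. From each starting point, the path on $[0,t_0]$ is unchanged with probability tending to one. So $\int a_{t_0}\,d\rho$ converges, and rescaling completes the proof. $\square$

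**Proof of Corollary 2.** For $r\le2$, Jensen's inequality gives $\lambda\le\lambda_r\le\lambda_2$, so Theorems 1 and 2 apply. For $r\ge2$, the bound $\|J_t\|^r\le e^{(r-2)Lt}\|J_t\|^2$ and (3) give $\lambda_r\le L(1-1/r)$. Conversely, take $p=L=\tau=1$ and an admissible $V$ equal to $-x^2/2$ on $[-R,R]$. Lemma 3 gives $\mathbb E_\rho J_t^r\ge ce^{(r-\beta)t}$. Let $R\to\infty$. $\square$

### A.3 Proof of Theorem 3

Fix a small $\varepsilon>0$. For (i), use (3) to choose $t_0$ with $\mathbb E_\rho\log\|J_{t_0}\|\le(L/2+\varepsilon)t_0$. For (ii), use Theorem 2 to choose $V$ and $t_0$ with $\sup\|H\|<L$ and $\int a_{t_0}\,d\rho\ge(L/2-\varepsilon)t_0$.

Put $N=\lceil t_0/\eta\rceil$ and
$$A_{k,l}=(I-\eta H(w_{l-1}))\cdots(I-\eta H(w_k)),\qquad A_j=A_{jN,(j+1)N}.$$
The matrices $A_j$ and their inverses are bounded uniformly for small $\eta$.

*Step 1 (Small steps).* Consider first the full-batch chain. The derivatives of $V$ are bounded, so the Euler approximation of (2) converges on bounded time intervals, uniformly in the starting point. In particular, $\mathbb E_x\log|A_0u|$ and $\mathbb E_x\log\|A_0\|$ converge to their analogues for $J_{t_0}$, uniformly in $x$ and unit $u$.

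By Assumption 3, for small $\theta$ the function $\mathcal W=\exp(\theta\sqrt{1+|w|^2})$ satisfies
$$\mathbb E_w\mathcal W(w_1)\le(1-c\eta)\mathcal W(w)+O(\eta).$$
The transition density is positive and continuous. The chain and its skeletons are therefore ergodic (Meyn & Tweedie, 2009), and the invariant laws $\rho_\eta$ are tight. Every limit point is invariant for (2), so $\rho_\eta\to\rho$ weakly.

Fix $\eta$ so small that the Euler errors above are at most $\varepsilon t_0$. Require also that replacing $\rho$ by $\rho_\eta$ changes the integrals of the bounded continuous functions $a_{t_0}(x)$ and $\mathbb E_x\log\|J_{t_0}\|$ by at most $\varepsilon t_0$.

*Step 2 (Subsampling).* The mini-batch gradient and Hessian are unbiased, with variance $O(1/n)$. By convexity, each transition of (1) has relative entropy $O(1/n)$ with respect to the full-batch transition. Over $O(\log n)$ steps, the two path laws are thus $o(1)$ apart in total variation, uniformly in the starting point. By Chebyshev's inequality, with probability $1-o(1)$ all these steps have $|\mathcal B_k|\le2b$ and Hessian error at most $n^{-1/4}$.

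Let $\Delta_k=w'_k-w_k$. Let $g$ be the gradient of the new record minus that of the old, and let $S_k$ indicate that its index is sampled. On the event just described,
$$\Delta_{k+1}=(I-\eta H(w_k))\Delta_k-\frac{\eta S_k}{qn}\,g(w_k)+O\big((|\Delta_k|+n^{-1/4})|\Delta_k|\big).\tag{11}$$
Put $d_j=\Delta_{jN}$. Throughout block $j$, $|\Delta_k|=O(|d_j|+1/n)$. Iterating (11) gives constants $K_0$ and $r_0>0$ such that, for large $n$,
$$K_0/n\le|d_j|\le r_0\quad\Longrightarrow\quad\big|\log|d_{j+1}|-\log|A_jd_j|\big|\le\varepsilon t_0.\tag{12}$$

*Step 3 (Part (i)).* For the full-batch chain, $k^{-1}\sum_{j<k}\log\|A_j\|$ converges almost surely to a constant that is at most $(L/2+3\varepsilon)t_0$. By Step 2, uniformly over $i\le k=O(\log n)$,
$$\sum_{i\le j<k}\log\|A_j\|\le(L/2+3\varepsilon)t_0(k-i)+o_{\mathbb P}(\log n).$$
Apply (12) after the last block at which $|d_j|<K_0/n$. Until the gap first exceeds $r_0$, this yields
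$$|d_k|\le n^{-1+o_{\mathbb P}(1)}\,e^{(L/2+4\varepsilon)t_0k}.$$
For small $\varepsilon$, the right side tends to zero up to training time $(2-\delta)L^{-1}\log n$. This proves (i).

*Step 4 (Part (ii), growth).* Let $u_j$ be any unit vectors determined by the past at step $jN$. By Steps 1 and 2, the conditional mean of $\log|A_ju_j|$ is at least $a_{t_0}(w_{jN})-2\varepsilon t_0$ for large $n$.

Fix $\alpha>0$. The maximal Azuma inequality and the ergodic theorem give a constant $K_1$ such that, for each fixed $i$, with probability at least $1-\alpha-o(1)$,
$$\sum_{i\le j<k}\log|A_ju_j|\ge(L/2-6\varepsilon)t_0(k-i)-K_1\qquad\text{for all }i\le k=O(\log n).\tag{13}$$
The constant does not depend on the $u_j$. It can also be chosen independently of $i$, because the full-batch law of $w_{iN}$ converges in total variation. For the full-batch chain, (13) holds for all $k\ge i$.

Take $u_j=d_j/|d_j|$, arbitrarily when $d_j=0$. If $|d_i|\ge K_0e^{K_1}/n$, then by (12) and (13) the gap stays above $K_0/n$. It also satisfies $\log|d_k|\ge\log(K_0/n)+(L/2-7\varepsilon)t_0(k-i)$ until it exceeds $r_0$. For small $\varepsilon$ and $\eta$ this gives (ii), provided we can start the growth.

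*Step 5 (Part (ii), starting the growth).* Give every record of $D_n$ the loss $V$, and give the new record the loss $V+\kappa\,\partial_1V$. For $C>\sup|\nabla V|$ and small $\kappa>0$, Assumptions 1–2 hold, and $g=\kappa He_1$. By (11), for fixed $l$ the vector $n\Delta_l$ converges in law to
$$I_l=-\frac\eta q\sum_{k<l}S_k\,A_{k+1,l}\,g(w_k),$$
evaluated along the full-batch chain, which is independent of the $S_k$. It suffices to show that $|I_l|\to\infty$ in probability.

By (13), $|A_{k,l}v|\to\infty$ almost surely as $l\to\infty$, for every nonzero $v$ determined by step $k$. If $q=1$, the sum telescopes to $I_l=\kappa(A_{0,l}-I)e_1$, and we are done.

Suppose $q<1$. Confinement implies $g\not\equiv0$, so by recurrence $g(w_k)\ne0$ infinitely often. Arbitrarily many coefficients of the $S_k$ therefore diverge in norm. Kleitman's theorem (1970) states that, for $m$ vectors of norm greater than $2K$, at most $\binom m{\lfloor m/2\rfloor}$ subsets have their sum in a given ball of radius $K$. Write each Bernoulli($q$) variable as a mixture of a constant and a fair coin, and condition on the chain. It follows that $\mathbb P(|I_l|\le K)\to0$ for every $K$.

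Choose $i$ large in Step 4, let $n\to\infty$, and then let $\alpha\to0$. $\square$

### A.4 Proof of Theorem 4

By rescaling space, time and $C$, it suffices to obtain smoothness $1+O(\delta)$ and rate $1-O(\delta)$ at some positive temperature.

*Step 1 (A periodic gradient flow).* Let $z=(z_1,z_2)\in\mathbb C^2$ and let $K$ be a large integer. Put $\omega(z_1)=(z_1/|z_1|)^K$ and
$$\mathcal K=\{1/2\le|z_1|\le2,\ |z_2|\le3K\}.$$
Run in succession the gradient flows of
$$\tfrac12(|z_2|^2-|z_1|^2),\qquad\tfrac12|z_2|^2,\qquad-\mathrm{Re}\big(\bar z_2\,\omega(z_1)\big)$$
for times $\log K$, $\log K_2$ and $1$, where $K_2$ is a large absolute constant.

Since $|\omega|=1$, the third flow sends $(z_1,0)$ to $(z_1,\omega(z_1))$. On $\{K/4\le|z_1|\le4K,\ |z_2|\le3\}$, its potential has $C^2$ norm bounded independently of $K$. So the composite sends $z\in\mathcal K$ to $(Kz_1,\omega(z_1))+O(1/K_2)$. This point lies in the interior of $\mathcal K$ with the coordinates exchanged.

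Now repeat with the roles of $z_1$ and $z_2$ exchanged. The resulting map sends $\mathcal K$ into its interior. It multiplies the winding number of the $z_1$-coordinate of any loop by $K^2$.

Cut off the third potential and slow it by an absolute factor, so that its Hessian norm is at most $1$. Cut off the quadratics far away with a slowly varying function of $\log|z|$. Switch each stage on and off smoothly. We obtain smooth potentials $W_s(z)$ with a common compact support and $\|\nabla^2W_s\|\le1+\delta$. They are periodic in $s$ with period $P=2\log K+O(1)$. Add idle time so that $\theta:=8\pi/P$ is rational.

*Step 2 (A clock made by clipping).* Add coordinates $y\in\mathbb R^2$. Divide a fraction $\theta$ of the records equally among the four $1$-smooth losses
$$\pm2Cy_1-y_1y_2,\qquad\pm2Cy_2+y_1y_2.$$
On bounded sets, their clipped gradients are $(\pm C,-y_1/2)$ and $(y_2/2,\pm C)$, up to $O(1/C)$. They contribute the drift $\frac\theta4(-y_2,y_1)+O(1/C)$, a rotation of period $P$.

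Write $y/\varrho=re^{2\pi is/P}$, where $\varrho$ is large. Give all other records the loss
$$(1-\theta)^{-1}\chi(r)\big[W_s(z)+c_0\varrho^2(r-1)^2\big].$$
Here $\chi$ is a cutoff supported in $[1/2,3/2]$ and equal to $1$ on $[3/4,5/4]$, and $c_0>0$ is small. For large $K$ and then large $\varrho$, this loss is $(1+O(\delta))$-smooth.

Outside a ball containing its support, add a $1$-smooth radial term of quadratic growth. Since $\theta<1/2$, the clipped drift points inward at infinity. It is bounded and Lipschitz, so there is a stationary law with a positive continuous density.

For large $C$ these records are unclipped on that ball. Work in the coordinates $(z,y/\varrho)$, on a bounded region with $3/4\le r\le5/4$. Given $\alpha>0$, take $\varrho$ and then $C$ large. The drift is then within $\alpha$ of that of the *reference flow*
$$\dot z=-\nabla W_s(z),\qquad\dot s=1,\qquad\dot r=-2c_0(r-1).$$

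*Step 3 (Lengths of loops).* Let $\mathcal E_t$ be the event that $\sqrt{2\tau}B$ has oscillation at most $\alpha$ on each interval $[k,k+1]$ with $0\le k\le t$. For small $\tau$, $\mathbb P(\mathcal E_t)\ge e^{-\delta(t+1)}$. The implied constants below depend only on the reference flow.

The reference return map sends $\Sigma=\mathcal K\times\{|r-1|\le1/8,\ s\in P\mathbb Z\}$ into its relative interior. Take $\alpha$ small. On $\mathcal E_t$, a true trajectory starting within $\alpha$ of $\Sigma$ follows a reference trajectory to accuracy $O(\alpha)$ for one revolution. It then arrives in $\Sigma$. By induction this continues up to time $t$, and the lifted phase is $s_t=t+O(\alpha(t+1))$.

Start from a circle $\{(e^{i\vartheta}z_1,z_2,y)\}$ within $\alpha$ of $\Sigma$, and let $\Gamma_t$ be its true image. Continue each point of $\Gamma_t$ along the reference flow to a common lifted phase $NP$. We can choose the integer $N$ with $t\le NP\le t+O(\alpha t+1)$ so that every point arrives in $\Sigma$. This continuation multiplies lengths by at most $e^{O(\alpha t+1)}$.

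Scale the noise and the drift error continuously to zero. This gives a homotopy, inside $\Sigma$, from the continued loop to the reference image of the circle. Its $z_1$-coordinate therefore winds $K^{2N}$ times while staying in $|z_1|\ge1/2$. So on $\mathcal E_t$,
$$\mathrm{length}(\Gamma_t)\ge K^{2t/P}e^{-O(\alpha t+1)}\ge c\,e^{(1-\delta)t},$$
for $K$ large and then $\alpha$ small.

This length is at most the integral of $\|J_t\|$ around the initial circle. The allowed circles fill an open set, on which the stationary density is bounded below. Integrating over them and multiplying by $\mathbb P(\mathcal E_t)$ gives $\mathbb E_\rho\|J_t\|\ge c\,e^{(1-2\delta)t}$. $\square$

## B LIMITATIONS AND FUTURE WORK

**Noise regime.** The exponents describe long training at a fixed temperature. With $q$ and $\eta$ fixed, as in Theorem 3, this means that $\sigma$ grows linearly in $n$. If $\sigma$ is fixed instead, the temperature vanishes, and a run started at a local maximum can separate at the full rate $L$.

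**Constants.** The bound (4) holds for every $n$ and $\tau$, but $Q$ can be exponentially large in $p$ and $1/\tau$. In Theorem 3, the permitted step size depends on $V$ and $\tau$.

**The constructions.** Both constructions are worst cases, and we report no experiments on trained generators. We do not determine how quickly the worst-case exponent approaches $L/2$ as the dimension grows. Theorem 4 concerns the mean exponent, and we do not determine the almost sure exponent under active clipping.
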